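\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sd}{\triangle}
\newcommand{\mix}{t_{\mathrm{mix}}}
\newcommand{\rel}{t_{\mathrm{rel}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{The worm algorithm for the Ising model mixes after a nearly linear number of worms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the Prokofiev-Svistunov worm algorithm for the zero-field Ising ferromagnet, at any fixed temperature, on a connected graph with
$n$ vertices, $m$ edges and maximum degree $\Delta$. We prove that its closed configurations equilibrate after $O(\Delta n\log^4 n)$ worms,
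and that its mixing time is $O(\Delta\chi^2m+\Delta\chi n\log^4n)$, where $\chi\le n$ is the largest local susceptibility. For bounded
degree this lowers the best known bound from $O(n^6)$ to $O(n^3)$, and it is nearly linear in the whole high-temperature phase of $\ZZ^d$.
The worst-case orders we obtain for the relaxation time and the uniform mixing time, $n^2$ and $n^3$, are optimal. The main tool is a
logarithmic Sobolev inequality for even subgraphs, valid on all graphs and at all temperatures.
\end{abstract}
\maketitle

The cost of a Markov-chain Monte Carlo simulation depends on how quickly the chain forgets its initial state. A polynomial bound on this
time shows that a method is feasible. To compare theory with simulations, one also needs the degree of the polynomial.

For the Ising model, the most efficient algorithms act on graphical representations. The Swendsen-Wang~\cite{SW} and Sweeny~\cite{Sweeny}
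algorithms use the Fortuin-Kasteleyn representation. The worm algorithm of Prokofiev and Svistunov (PS)~\cite{PS} uses high-temperature
graphs: it creates two odd vertices and moves them until they meet. Numerically, it suffers very little critical slowing-down~\cite{DGS}.

Collevecchio, Garoni, Hyndman and Tokarev~\cite{CGHT14} proved that the PS algorithm mixes in $O(\Delta m^2n^6)$ steps at any fixed
temperature, on any connected graph with $n$ vertices, $m$ edges and maximum degree $\Delta$. They later improved this to
$O(\Delta m^2n^4)$, with relaxation time at most $4\Delta mn^4$~\cite{CGHT16}. To our knowledge these remain the best general bounds. Their
canonical paths have since been adapted to weighted worm processes~\cite{GoldbergJerrum,TBP} and to the Fortuin-Kasteleyn
dynamics~\cite{GuoJerrum}. Much more is now known for other chains. Feng, Guo and Zhang~\cite{FGZ} showed that the single-bond dynamics mixes
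in $O(nm\log n)$ steps, using a monotone coupling that is not available for the worm. Miao~\cite{Miao} gave a nearly linear-time sampler,
which inserts and deletes whole cycles, up to the tree uniqueness threshold.

In this Letter, we improve the bounds of~\cite{CGHT16} by a factor of order at least $mn^2$, on every graph and at every temperature, for the
unmodified PS algorithm. The gain is larger when the susceptibility is small. We also determine, up to logarithms, how many worms are needed
in the worst case, and we give examples showing which of our bounds are sharp. As corollaries we obtain bounds on $\ZZ^d$ and a faster
approximation scheme for the susceptibility.

Let $P$ be a lazy irreducible chain on a finite set, reversible with respect to $\pi$. Its relaxation time $\rel$ is the inverse of its
spectral gap. For $\delta\in(0,1)$, its mixing time and its uniform mixing time are
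\begin{equation*}
\mix(\delta)=\min\Big\{t:\max_A\|P^t(A,\cdot)-\pi\|_{\mathrm{TV}}\le\delta\Big\},\qquad
t_\infty(\delta)=\min\Big\{t:\max_{A,B}\Big|\frac{P^t(A,B)}{\pi(B)}-1\Big|\le\delta\Big\}.
\end{equation*}
Clearly $\mix(\delta)\le t_\infty(\delta)$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Fix a finite connected graph $G=(V,E)$ with $n\ge2$, an inverse temperature $\beta>0$, and $x=\tanh\beta$. For $A\subseteq E$, let
$\partial A$ be the set of vertices of odd degree in $(V,A)$. Write $\C_W=\{A:\partial A=W\}$ and $\C_k=\{A:|\partial A|=k\}$, and set
\begin{equation*}
\lambda(A)=x^{|A|}/Z,\qquad Z=\sum_{A\in\C_0}x^{|A|}.
\end{equation*}
The restriction of $\lambda$ to the even subgraphs $\C_0$ is a probability measure, which we call $\mu$. The high-temperature expansion
states that
\begin{equation}\label{hte}
\lambda(\C_W)=\Big\langle\prod_{v\in W}\sigma_v\Big\rangle\le1 .
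\end{equation}
We put
\begin{equation*}
\chi=\max_{u\in V}\sum_{v\in V}\langle\sigma_u\sigma_v\rangle\le n,\qquad
N=\sum_{u,v\in V}\langle\sigma_u\sigma_v\rangle=n+2\lambda(\C_2)\le n\chi .
\end{equation*}
Up to a conventional factor $\beta$, the susceptibility is $N/n$. It equals $\chi$ when $G$ is vertex-transitive.

The PS algorithm, in the form studied in~\cite{CGHT14,CGHT16}, has state space $\W=\C_0\cup\C_2$. From the state $A$ it selects a vertex
$u$, uniformly from $V$ if $A\in\C_0$ and uniformly from $\partial A$ otherwise. It then selects one of the $d(u)$ neighbours $v$ of $u$
uniformly, and proposes $A'=A\sd uv$. The proposal is accepted with probability $\frac12\min\{1,x^{|A'|-|A|}d(u)/d(v)\}$ if $A$ and $A'$ both
lie in $\C_2$, and with probability $\frac12\min\{1,x^{|A'|-|A|}\}$ otherwise. The resulting chain $P$ is lazy, and is reversible with
respect to
\begin{equation}\label{pi}
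\pi(A)=\frac{\lambda(A)}{N}\begin{cases}n,&A\in\C_0,\\2,&A\in\C_2.\end{cases}
\end{equation}

Our main result is the following.
\begin{theorem}\label{main}
On every finite connected graph with $n\ge2$, and for all $x,\delta\in(0,1)$, the PS algorithm satisfies $\rel\le68\,\Delta n\chi$ and
\begin{equation*}
\mix(\delta)\le t_\infty(\delta)\le C\Delta\chi\left[\big(\chi m+n\log^4n\big)\log\frac2x+n\log\frac1\delta\right].
\end{equation*}
In particular, $\rel\le68\,\Delta n^2$ and $\mix(\delta)\le t_\infty(\delta)\le C\Delta n^2\,[m\log(2/x)+\log(1/\delta)]$.
\end{theorem}

The bound of~\cite{CGHT16} has the same form as the last one, with $\Delta mn^4$ in place of $\Delta n^2$. It is also natural to count worms
instead of steps. Let $K$ be the chain on $\C_0$ obtained by observing the PS algorithm only at the times when it is in $\C_0$. One step of
$K$ is one worm, where a rejected attempt to leave $\C_0$ also counts as a worm. The chain $K$ is lazy, and is reversible with respect to
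$\mu$.
\begin{theorem}\label{closed}
Under the same hypotheses, $\rel^K\le2\Delta n$ and
\begin{equation*}
t^K_\infty(\delta)\le C\Delta n\left[\log^4n\,\log\frac2x+\log\frac1\delta\right].
\end{equation*}
\end{theorem}

Both relaxation time bounds are attained, and so is the term $\chi^2m$.
\begin{theorem}\label{sharp}
(a) Whenever $4\le\Delta\le n/10$, there are a connected graph with $n$ vertices and maximum degree $\Delta$, and an $x$ depending only on
$\Delta$, for which $\rel\ge c\Delta n^2$ and $\rel^K\ge c\Delta n$.

(b) For every sufficiently large integer $\ell$ and every positive multiple $n$ of $2\ell$, there is a connected graph with $n$ vertices and
$\Delta\le6$ on which, at $x=1-1/\ell$, we have $\chi\le C\ell$ and $t_\infty(1/2)\ge c\,\ell^2n$.
\end{theorem}

Thus, over graphs of bounded degree and $x\ge1/2$, the worst relaxation time is $\Theta(n^2)$ and the worst uniform mixing time is
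$\Theta(n^3)$. Theorem~\ref{closed} is optimal up to its logarithmic factors.

We turn to the proofs. Call an unordered pair $\{A,A\sd e\}\subseteq\W$ a \emph{transition}. For $f:\W\to\mathbb{R}$, define
\begin{equation*}
\sE(f)=\sum\pi(A)P(A,A\sd e)\,[f(A)-f(A\sd e)]^2,\qquad D(f)=\sum\lambda(A\cup e)\,[f(A)-f(A\sd e)]^2,
\end{equation*}
with both sums taken over transitions. The first is the Dirichlet form of $P$, so $\rel=\sup_f\Var_\pi(f)/\sE(f)$. The definition of the
algorithm gives $\pi(A)P(A,A\sd e)\ge\lambda(A\cup e)/(2\Delta N)$ for every transition (see also~\cite[Lemma 2.4]{CGHT16}). Hence
\begin{equation}\label{compare}
D(f)\le2\Delta N\,\sE(f).
\end{equation}
We shall use $D(f)$ to bound three quantities: the variance of $f$ on $\C_0$, the size of $f$ on $\C_2$, and the entropy of $f^2$ on $\C_0$.

All three bounds rest on the switching identity that underlies the canonical paths of~\cite{JS,CGHT14}. For $H\subseteq E$, let
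$w_H(A)=\lambda(A)\lambda(A\sd H)$. Each edge of $H$ lies in exactly one of $A$ and $A\sd H$, so
\begin{equation}\label{switch}
w_H(A\sd S)=w_H(A)\qquad\text{for all }S\subseteq H .
\end{equation}
The first two bounds adapt recent ideas from the study of perfect matchings. Chen, Guo, Vigoda and Yang~\cite{CGVY} switch a cycle from a
random starting point at constant cost, and a path from both ends at logarithmic cost. Chen, Vigoda and Yang~\cite{CVY} compare near-perfect
with perfect matchings by switching only the path in a symmetric difference. The independence of the cycle switches, given the union of two
samples, is exploited for example in~\cite{LiuMeng}. The entropy bound is the main new ingredient.

We begin with the variance. For $H\in\C_0$, and $S\subseteq H$ with $S\in\W$, let
\begin{equation*}
\Phi_H(S)=\sum_{I\in\C_0}w_H(I)\,[f(I)-f(I\sd S)]^2 .
\end{equation*}
\begin{lemma}\label{flips}
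We have $\Var_\mu(f)\le D(f)$. Moreover, if for each $H\in\C_0$ we are given a family $\mathcal F_H\subseteq\W$ of pairwise disjoint subsets
of $H$, then
\begin{equation}\label{disjoint}
\sum_{H\in\C_0}\sum_{S\in\mathcal F_H}\Phi_H(S)\le4(1+\log n)\,D(f).
\end{equation}
\end{lemma}
\begin{proof}
For $S\subseteq H$, let $D_H(S)$ be the sum of $w_H(A)[f(A)-f(A\sd e)]^2$ over all transitions $\{A,A\sd e\}$ with $e\in S$. This is well
defined by~\eqref{switch}, and it is additive in $S$. By~\eqref{hte},
$\sum_{H\in\C_0}w_H(A\cup e)=\lambda(A\cup e)\lambda(\C_{\partial(A\cup e)})\le\lambda(A\cup e)$. Therefore
\begin{equation}\label{total}
\sum_{H\in\C_0}D_H(H)\le D(f).
\end{equation}

Suppose first that $S$ is a cycle of length $\ell$, and orient it. Let $S_{u,j}$ consist of the first $j$ edges after the vertex $u$. Apply
the Cauchy-Schwarz inequality along the cycle, and average over the $\ell$ choices of $u$. This gives
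\begin{equation*}
[f(I)-f(I\sd S)]^2\le\sum_u\sum_{j=1}^{\ell}[f(I\sd S_{u,j-1})-f(I\sd S_{u,j})]^2 .
\end{equation*}
If $A=I\sd S_{u,j-1}$ and the next edge $e$ starts at $v$, then $\partial A=\{u\}\sd\{v\}$. So $(A,e)$ determines $u$, $j$ and $I$. When we
sum over $I$, each transition therefore occurs at most twice, and~\eqref{switch} gives
\begin{equation}\label{even}
\Phi_H(S)\le2D_H(S).
\end{equation}

Next let $S\in\C_0$, and partition it into cycles $S_1,\dots,S_k$. By~\eqref{switch}, the operators $(\tau_ig)(I)=g(I\sd S_i)$ are commuting
self-adjoint involutions of $L^2(\C_0,w_H)$. On a joint eigenspace their product can equal $-1$ only if one of them does. Hence
$\|f-\tau_1\cdots\tau_kf\|^2\le\sum_i\|f-\tau_if\|^2$, and~\eqref{even} holds for $S$ as well. Since
$\Var_\mu(f)=\frac12\sum_{H\in\C_0}\Phi_H(H)$, the first claim follows from~\eqref{total}.

Now let $S$ be a path, with edges numbered $1,\dots,\ell$. Take $U$ uniform on $[0,1)$, and put $R_0=\emptyset$. For $1\le j\le\ell$, let
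$R_j$ be the subpath of $j$ edges beginning with edge number $1+\lfloor U(\ell-j+1)\rfloor$. Then $R_0\subset R_1\subset\dots\subset
R_\ell=S$, and $R_j$ is uniform on $\ell-j+1$ values for $j\ge1$. Let $p(R,R')$ be the probability that $R,R'$ occur consecutively. Then
\begin{equation*}
f(I)-f(I\sd S)=\sum_{R,R'}p(R,R')\,[f(I\sd R)-f(I\sd R')],\qquad\sum_{R,R'}p(R,R')^2\le\sum_{j=1}^\ell\frac1{\ell-j+1}\le1+\log n .
\end{equation*}
A subpath of $S$ is determined by its odd vertices, so the ordered pair $(I\sd R,I\sd R')$ determines $R$, $R'$ and $I$. The Cauchy-Schwarz
inequality, over the pairs with $p(R,R')>0$, thus gives $\Phi_H(S)\le2(1+\log n)D_H(S)$.

Finally, any $S\in\C_2$ is the disjoint union of a path $S'$ and an even set $S''$. The map $I\mapsto I\sd S''$ is a bijection of $\C_0$
preserving $w_H$, so $\Phi_H(S)\le2\Phi_H(S')+2\Phi_H(S'')$. We conclude that $\Phi_H(S)\le4(1+\log n)D_H(S)$ for every $S\subseteq H$ in
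$\W$. Additivity of $D_H$ and~\eqref{total} give~\eqref{disjoint}.
\end{proof}

The second bound controls $f$ on $\C_2$. As in the proof of Cheeger's inequality, we telescope $f^2$ instead of $f$, so that no path length
appears.
\begin{lemma}\label{open}
For every $f:\W\to\mathbb{R}$,
\begin{align}
\pi(f^2)&\le2\mu(f^2)+64\,\Delta\chi^2\,\sE(f),\label{hardy}\\
\sum_{A\in\W}\lambda(A)f(A)^2&\le n^2\,[\mu(f^2)+16D(f)].\label{crude}
\end{align}
\end{lemma}
\begin{proof}
Let $M=\sum_{A\in\C_2}\lambda(A)f(A)^2$. In each $H\in\C_2$, fix a path $v_0v_1\dots v_\ell$ joining the two odd vertices. For $I\in\C_0$,
let $A_j$ be obtained from $I$ by flipping the first $j$ edges of this path. Then
\begin{equation}\label{sources}
\partial A_j=\{v_0\}\sd\{v_j\},\qquad\partial(A_j\sd H)=\{v_j\}\sd\{v_\ell\},\qquad w_H(I)=\lambda(A_j)\lambda(A_j\sd H).
\end{equation}
As $(H,I)$ varies, $(A_0,A_0\sd H)$ runs once through $\C_0\times\C_2$, and $(A_\ell,A_\ell\sd H)$ runs once through $\C_2\times\C_0$. Hence
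\begin{equation}\label{telescope}
M-\lambda(\C_2)\mu(f^2)=\sum_{H,I,\,j\ge1}w_H(I)\,[f(A_j)^2-f(A_{j-1})^2]\le2\sum_{H,I,\,j\ge1}w_H(I)\,f(A_j)\,[f(A_j)-f(A_{j-1})].
\end{equation}

Fix $A\in\C_2$. By~\eqref{sources}, for each $H$ there is at most one pair $(I,j)$ with $A_j=A$. If there is one, then
$\partial(A\sd H)=\{u\}\sd\{v\}$ for some $u\in\partial A$ and $v\in V$. By~\eqref{hte}, the triples $(H,I,j)$ with $A_j=A$ thus have total
weight at most $2\chi\lambda(A)$.

Similarly, fix a transition $\{A,A\setminus e\}$ with $e\in A$. For each $H$ there is at most one pair $(I,j)$ for which this transition is
$\{A_{j-1},A_j\}$. If there is one, then $\partial(A\sd H)=\{u\}\sd\{v\}$ for some endpoint $u$ of $e$ and some $v\in V$. These triples again
have total weight at most $2\chi\lambda(A)$.

By the Cauchy-Schwarz inequality, the right side of~\eqref{telescope} is at most $4\chi\sqrt{MD(f)}\le M/2+8\chi^2D(f)$. Thus
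$M\le2\lambda(\C_2)\mu(f^2)+16\chi^2D(f)$. This gives~\eqref{crude}, because $2\lambda(\C_2)\le n^2-n$ and $\chi\le n$. It also
gives~\eqref{hardy}, by~\eqref{compare} and the identity $\pi(f^2)=[n\mu(f^2)+2M]/N$.
\end{proof}

We come to the entropy $\Ent_\mu(g)=\mu(g\log g)-\mu(g)\log\mu(g)$. Flows were used to prove a logarithmic Sobolev inequality for matchings
in~\cite{CFJMYZ}, through estimates that must hold under every conditioning of the edges. Here conditioning creates sources and can destroy
the inequality in~\eqref{hte}. We instead expand the entropy by the chain rule, in an order that follows the symmetric difference of two
independent samples. Whenever a stretch of that order carries a large amount of entropy, switching it will typically make $f$ much smaller.
Lemma~\ref{flips} limits the number of such stretches.
\begin{lemma}\label{lsi}
For every $f:\W\to\mathbb{R}$ we have $\Ent_\mu(f^2)\le\kappa D(f)$, where $\kappa=C\log^3n\,\log(2/x)$.
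\end{lemma}
\begin{proof}
Assume for now that $f>0$ and $\mu(f^2)=1$, and let $\nu=f^2\mu$, a probability measure on $\C_0$. Let $I$ and $F$ be independent samples
from $\mu$, write $\EE$ for expectation over them, and put $H=I\sd F\in\C_0$.

\emph{Step 1: an exploration.} Fix orderings of $V$ and $E$. We examine the edges of $G$ one at a time, in an order $e_1,\dots,e_m$, and
assemble those that belong to $H$ into trails. At most one trail is open at any time. If no trail is open, we examine the first unexamined
edge. If it lies in $H$, it opens a new trail, directed away from its smaller endpoint. If a trail is open, we examine the first unexamined
edge at its last vertex. Such an edge exists, since that vertex has even degree in $H$ and odd degree among the edges of $H$ found so far. If
the edge lies in $H$, it extends the trail. A trail is closed when it returns to its first vertex. Note that $e_t$ is determined by which of
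$e_1,\dots,e_{t-1}$ lie in $H$.

Call $t$ a \emph{closing time} if no trail is open after $t$ edges have been examined. Both $0$ and $m$ are closing times. For an integer
interval $J=(s,t]\subseteq(0,m]$, put $H_J=H\cap\{e_r:r\in J\}$. We build a binary tree of intervals, depending only on $H$, with root
$(0,m]$. If there are closing times strictly between $s$ and $t$, the node $(s,t]$ is split at a median one. Otherwise it is split at
$\lfloor(s+t)/2\rfloor$, unless $t-s=1$, in which case it is a leaf. The tree has at most $1+2\lceil\log_2m\rceil$ generations.

For each node $J$, either both endpoints are closing times, or no closing time lies strictly between them. In the first case $H_J$ is even.
In the second it is empty or consists of consecutive edges of one trail. In both cases $H_J\in\W$. The sets $H_J$ in one generation are
disjoint, so we may apply~\eqref{disjoint} to each generation. This gives
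\begin{equation}\label{tree}
\EE\sum_{\text{nodes }J}[f(I)-f(I\sd H_J)]^2\le C\log^2n\;D(f).
\end{equation}

\emph{Step 2: the chain rule.} Let $a_t=\one(e_t\in I)$ and $b_t=\one(e_t\in F)$. Regarding the list $e_1,\dots,e_t$ as fixed, let $\nu_t$ be
the probability that a sample from $\nu$ agrees with $I$ on $e_t$, given that it agrees with $I$ on $e_1,\dots,e_{t-1}$. Define $\mu_t$ in the
same way from $\mu$ and $F$. Set
\begin{equation*}
q_t=\log\frac{\nu_t}{\mu_t}+(b_t-a_t)\log x,\qquad Q_J=\sum_{t\in J}q_t .
\end{equation*}
We have $\prod_t\nu_t=\nu(I)$ and $\prod_t\mu_t=\mu(F)=x^{|F|-|I|}\mu(I)$. Hence $Q_{(0,m]}=\log f(I)^2$, and
\begin{equation}\label{chain}
\Ent_\mu(f^2)=\EE\big[f(I)^2\,Q_{(0,m]}\big].
\end{equation}

The key estimate is that, for every deterministic interval $J\subseteq(0,m]$ and every $A\subseteq E$,
\begin{equation}\label{key}
\EE\big[\ee^{Q_J}\,\one(I\sd H_J=A)\big]\le\lambda(A).
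\end{equation}
Indeed, $I\sd H_J=A$ means that $A$ agrees with $F$ on the edges $e_t$ with $t\in J$, and with $I$ on all other edges. In that case
$\lambda(A)=\mu(I)\prod_{t\in J}x^{b_t-a_t}$, and so
\begin{equation}\label{product}
\mu(I)\mu(F)\,\ee^{Q_J}=\lambda(A)\prod_{t\in J}\nu_t\prod_{t\notin J}\mu_t .
\end{equation}
With $A$ and $J$ fixed, consider the following random procedure. For $t=1,\dots,m$, compute $e_t$ by the rule of Step~1, treating an earlier
edge $e_r$ as lying in $H$ when $a_r\ne b_r$. If $t\in J$, set $b_t=\one(e_t\in A)$, and draw $a_t$ from the $\nu$-law of the state of $e_t$
given that $e_1,\dots,e_{t-1}$ have states $a_1,\dots,a_{t-1}$. If $t\notin J$, set $a_t=\one(e_t\in A)$, and draw $b_t$ from the $\mu$-law of
the state of $e_t$ given the states $b_1,\dots,b_{t-1}$. Abort if the next edge or the required conditional law is undefined. Otherwise
output the sets $\{e_t:a_t=1\}$ and $\{e_t:b_t=1\}$. Each pair $(I,F)\in\C_0\times\C_0$ with $I\sd H_J=A$ is output with probability exactly
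$\prod_{t\in J}\nu_t\prod_{t\notin J}\mu_t$. These probabilities sum to at most one, so summing~\eqref{product} proves~\eqref{key}.

\emph{Step 3: counting heavy intervals.} Let $\theta=6\log(3n/x)$, and call a node $J$ \emph{heavy} if $Q_J>\theta$. Let $k_J$ be the number
of heavy nodes in the subtree rooted at $J$. Then
\begin{equation}\label{heavy}
Q_J\le\theta(1+k_J)+\sum_{t\in J}(q_t-2\theta)^+ .
\end{equation}
This is immediate if $J$ is not heavy or is a leaf. For any other node it follows by adding the inequalities for the two children.

To bound the last sum in~\eqref{heavy}, note that $(q_t-2\theta)^+\le\ee^{q_t-2\theta}\le\ee^{-2\theta}/(x\mu_t)$. Given $I$ and
$b_1,\dots,b_{t-1}$, the edges $e_1,\dots,e_t$ are determined, and $\mu_t$ is the conditional probability of the value taken by $b_t$. Hence
$\EE[1/\mu_t\mid I]\le2$, and
\begin{equation}\label{leaves}
\EE\Big[f(I)^2\sum_{t=1}^m(q_t-2\theta)^+\Big]\le\frac{2m\,\ee^{-2\theta}}{x}\le1 .
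\end{equation}

To count heavy nodes, we use the inequality
\begin{equation*}
f(I)^2\,\one(Q_J>\theta)\le2\,[f(I)-f(I\sd H_J)]^2+2\,\ee^{Q_J-\theta}f(I\sd H_J)^2 .
\end{equation*}
Sum it over the nodes and take expectations. The first term is controlled by~\eqref{tree}. For the second, extend $f$ by zero outside $\W$,
and enlarge the sum to all intervals $J\subseteq(0,m]$. There are at most $m^2\le n^4/4$ of these. By~\eqref{key} and~\eqref{crude}, the
second term contributes at most
\begin{equation*}
2\,\ee^{-\theta}m^2\sum_{A\in\W}\lambda(A)f(A)^2\le\tfrac12\,\ee^{-\theta}n^6\,[1+16D(f)]\le1+D(f).
\end{equation*}
Thus $\EE[f(I)^2k_{(0,m]}]\le1+C\log^2n\,D(f)$. Together with~\eqref{chain}, \eqref{heavy} and~\eqref{leaves}, this yields
\begin{equation}\label{defective}
\Ent_\mu(f^2)\le C\theta\log^2n\;D(f)+3\theta\,\mu(f^2).
\end{equation}
By homogeneity, continuity and the inequality $D(|f|)\le D(f)$, the bound~\eqref{defective} holds for every $f:\W\to\mathbb{R}$.

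Rothaus's lemma~\cite{Rothaus} states that $\Ent_\mu(f^2)\le\Ent_\mu\big((f-\mu(f))^2\big)+2\Var_\mu(f)$ for any probability measure $\mu$.
Apply~\eqref{defective} to $f-\mu(f)$, and bound the variance by Lemma~\ref{flips}. The result follows, since
$\theta\le C\log n\,\log(2/x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply~\eqref{hardy} to $f-\mu(f)$. With Lemma~\ref{flips} and~\eqref{compare}, this gives
\begin{equation*}
\Var_\pi(f)\le2\Var_\mu(f)+64\Delta\chi^2\sE(f)\le(4\Delta N+64\Delta\chi^2)\,\sE(f)\le68\,\Delta n\chi\,\sE(f),
\end{equation*}
which is the bound on $\rel$.

For the mixing time we follow the decay of the variance, as in the spectral profile method~\cite{GMT}. Fix an initial state $A$. Let
$h_t=P^t(A,\cdot)/\pi$, $s_t=\Var_\pi(h_t)$ and $y_t=\log s_t$. Since $h_{t+1}=Ph_t$ and the spectrum of $P$ lies in $[0,1]$,
\begin{equation}\label{decay}
s_{t+1}\le s_t-\sE(h_t).
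\end{equation}
We have $s_0\le1/\pi(A)\le n^2(2/x)^m$ and $n\le2^m$, so $y_0\le3m\log(2/x)$. Put $y_*=4\log(2n/x)$, and note that $y_0\le my_*$.

Suppose that $y_t\ge y_*$, so that $s_t\ge16n^4$. By~\eqref{hardy}, either $\sE(h_t)\ge s_t/(128\Delta\chi^2)$ or $\mu(h_t^2)\ge s_t/4$. In the
second case we use $\mu(h_t)\le1/\pi(\C_0)=N/n\le n$ and Jensen's inequality to obtain
\begin{equation*}
\Ent_\mu(h_t^2)\ge\mu(h_t^2)\log\frac{\mu(h_t^2)}{\mu(h_t)^2}\ge\frac{s_t}{4}\log\frac{s_t}{4n^2}\ge\frac{s_ty_t}{8}.
\end{equation*}
Lemma~\ref{lsi} and~\eqref{compare} then give $\sE(h_t)\ge s_ty_t/(16\Delta N\kappa)$. By~\eqref{decay}, at least one of the inequalities
\begin{equation*}
y_{t+1}\le y_t-\frac1{128\Delta\chi^2},\qquad y_{t+1}\le\Big(1-\frac1{16\Delta N\kappa}\Big)y_t
\end{equation*}
therefore holds. Before $y_t$ falls below $y_*$, the first can hold at most $1+384\Delta\chi^2m\log(2/x)$ times, and the second at most
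$1+16\Delta N\kappa\log m$ times.

From then on we use $s_{t+1}\le(1-1/\rel)s_t$. After a further $\lceil\rel\,[y_*+\log(1/\delta)]\rceil$ steps we have $s_t\le\delta$, whatever
the initial state. By reversibility, $P^{2t}(A,B)/\pi(B)-1$ is the $\pi$-covariance of the densities $h_t$ started from $A$ and from $B$, so
its modulus is at most $\delta$. Adding the three times, and using $N\le n\chi$, gives the stated bound. The last assertion of the theorem
follows from $\chi\le n$ and $\log^4n\le Cm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{closed}]
Given $f:\C_0\to\mathbb{R}$, let $\tilde f(A)$ be the expected value of $f$ at the first visit to $\C_0$ of the PS algorithm started from
$A$. Then $(1-P)\tilde f$ vanishes on $\C_2$ and equals $(1-K)f$ on $\C_0$. It follows that $\tilde f$ minimizes $\sE$ among all extensions of
$f$ to $\W$. Since $\pi(\C_0)=n/N$, it also follows that the Dirichlet form of $K$ satisfies
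\begin{equation}\label{trace}
\sE_K(f)=\frac Nn\,\sE(\tilde f)\ge\frac{D(\tilde f)}{2\Delta n}.
\end{equation}
Lemmas~\ref{flips} and~\ref{lsi} give $\Var_\mu(f)\le2\Delta n\,\sE_K(f)$ and $\Ent_\mu(f^2)\le2\Delta n\kappa\,\sE_K(f)$. The first is the
bound on $\rel^K$. Now repeat the preceding proof with $h_t=K^t(A,\cdot)/\mu$ and $s_t=\Var_\mu(h_t)$. Here $\mu(h_t^2)\ge s_t$ and
$\mu(h_t)=1$, so $y_{t+1}\le[1-1/(16\Delta n\kappa)]\,y_t$ whenever $y_t\ge y_*$. Hence $s_t\le\delta$ after at most
$2+16\Delta n\kappa\log m+2\Delta n[y_*+\log(1/\delta)]$ steps, and $t_\infty^K(\delta)$ is at most twice this number.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
The high-temperature expansion factorizes across a bridge. In particular, two vertices separated by $j$ bridges have correlation at most
$x^j$.

(a) There are cubic graphs of every even order at least $4$ whose spectral gaps are bounded below by an absolute
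constant~\cite{Bollobas}. Let $k=\lfloor(\Delta-1)/3\rfloor$, and take such a graph of order $2\lfloor n/(8k)\rfloor$. Replace each vertex by
$k$ vertices, and each edge by a complete bipartite graph. This only adds zero eigenvalues to the normalized adjacency matrix. We obtain a
connected $3k$-regular graph $G_1$ on $n_1\in[n/8,n/4]$ vertices, in which every cut with at least $n_1/4$ vertices on each side has at least
$c_1\Delta n_1$ edges, for an absolute constant $c_1>0$.

Choose $\beta=1/(c_1\Delta)$. Then $x\Delta\le C$ and $x\le1-c$. Comparison with the all-plus configuration shows that the magnetization of
$G_1$ has modulus at most $n_1/2$ with probability at most $2^{n_1}\ee^{-2n_1}\le1/2$. Its second moment is therefore at least $n_1^2/8$.

Form $G$ by joining a vertex of $G_1$ to a vertex of a new triangle $T$ by a path, and attaching leaves so that each vertex of $T$ has degree
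$\Delta$. Choose the length of the path so that $G$ has $n$ vertices; this length exceeds $n/3$. We use primes for the graph obtained from
$G$ by deleting the three edges of $T$. Then $N'\ge n_1^2/8\ge cn^2$. For each vertex $u$ of $T$,
\begin{equation*}
\sum_v\langle\sigma_u\sigma_v\rangle'\le1+x\Delta+\frac{x}{1-x}+nx^{n/3}\le C .
\end{equation*}

Let $\sS=\{A\in\W:T\subseteq A\}$. Under $\pi(\cdot\mid\sS)$, the set $A\setminus T$ has the law~\eqref{pi} for the primed graph. Under this
law the algorithm selects the vertex $u$ with probability $\sum_v\langle\sigma_u\sigma_v\rangle'/N'$. To leave $\sS$, it must select a vertex
of $T$ and then one of the two edges of $T$ at that vertex. Hence
\begin{equation*}
\sE(\one_\sS)\le\frac{C\,\pi(\sS)}{\Delta N'},\qquad\mu(\sS\cap\C_0)=\frac{N}{N'}\,\pi(\sS).
\end{equation*}
The injection $A\mapsto A\setminus T$ from $\sS$ to its complement preserves $\partial A$ and increases weights. So $\pi(\sS)$ and
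$\mu(\sS\cap\C_0)$ are at most $1/2$, and $\rel\ge c\Delta N'\ge c\Delta n^2$. By~\eqref{trace} and the minimality of the harmonic extension,
$\sE_K(\one_{\sS\cap\C_0})\le(N/n)\,\sE(\one_\sS)\le C\mu(\sS\cap\C_0)/(\Delta n)$. Thus $\rel^K\ge c\Delta n$.

(b) Let $n=2r\ell$. Arrange in a row, alternately, $r$ copies of a connected $4$-regular graph on $\ell$ vertices and $r$ paths on $\ell$
vertices. Join consecutive pieces by single edges, using the two ends of each path for its two neighbours. The bound for bridges gives
$\chi\le C\ell$. Each $4$-regular piece contributes to $Z$ the factor $2^{-\ell}\sum_\sigma\prod_{uv}(1+x\sigma_u\sigma_v)\ge
2^{-\ell}(1+x)^{2\ell}$, so $Z\ge\ee^{cn}$.

Let $v_0\dots v_{\ell-1}$ be one of the paths, and let $k=\lfloor(\ell-1)/2\rfloor$. For $0<i,j<k$, consider the state consisting of exactly
the subpath from $v_i$ to $v_{k+j}$, and give it the value $f=\min(i,k-i)\min(j,k-j)$. Let $\sS$ be the set of these states, and let $f=0$
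elsewhere. A move from $\sS$ changes $i$ or $j$ by one, so $\sE(f)\le k^2\pi(\sS)$. The weights of the states in $\sS$ differ by a factor of
at most $x^{-\ell}\le4$, so $\pi(f^2)\ge ck^4\pi(\sS)$. Also $\pi(\sS)\le n^2/Z$.

Take $t=t_\infty(1/2)$. Jensen's inequality for the spectral measure of $f$, the definition of $t$, and the Cauchy-Schwarz inequality give,
in turn,
\begin{equation*}
\Big(1-\frac{C}{\ell^2}\Big)^t\le\frac{\pi(f\,P^tf)}{\pi(f^2)}\le\frac{2\,\pi(f)^2}{\pi(f^2)}\le2\pi(\sS)\le2n^2\ee^{-cn}.
\end{equation*}
For large $\ell$, this forces $t\ge c\,\ell^2n$.
\end{proof}

As a first corollary, consider a box of side $L$ in $\ZZ^d$ with free boundary conditions, and fix $d$, $\beta$ and $\delta$. By Griffiths'
inequality, its correlations are bounded by those in infinite volume. For every $\beta<\beta_c$ the latter are summable~\cite{ABF}, so
$\chi=O(1)$ and Theorem~\ref{main} gives
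\begin{equation*}
\rel=O(n),\qquad\mix(\delta)=O(n\log^4n).
\end{equation*}
At $\beta=\beta_c$ and for $d\ge3$, the infrared bound $\langle\sigma_u\sigma_v\rangle=O(|u-v|^{2-d})$~\cite{FSS,DC} gives $\chi=O(L^2)$, and
hence
\begin{equation*}
\rel=O(L^{d+2}),\qquad\mix(\delta)=O(L^{d+4}).
\end{equation*}
With time measured in sweeps, the dynamic critical exponent of the PS algorithm is therefore at most $2$ in these dimensions. For $d=3$ the
two bounds are $O(n^{5/3})$ and $O(n^{7/3})$, where~\cite{CGHT16} gives $O(n^5)$ and $O(n^6)$.

As a second corollary, consider estimating the susceptibility $N/n=1/\pi(\C_0)$ on an arbitrary graph. The fraction of time that a stationary
run of length $t$ spends in $\C_0$ has variance at most $2\rel\,\pi(\C_0)/t$, and $\pi(\C_0)\ge1/\chi$. By Chebyshev's inequality, a burn-in of
$\mix(1/8)$ steps followed by $C\Delta n\chi^2\epsilon^{-2}\le C\Delta n^3\epsilon^{-2}$ steps gives relative error at most
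$\epsilon\in(0,1)$, with probability at least $3/4$.

We end with a question that these results leave open. The worst-case \emph{total variation} mixing time for bounded degree is at least of
order $n^2$, by Theorem~\ref{sharp}(a) and the general bound $\mix(1/4)\ge(\rel-1)\log2$~\cite{LP}. Our upper bound is of order $n^3$. In
equilibrium a worm lasts $N/n\le\chi$ steps on average, so Theorem~\ref{closed} would suggest a mixing time of order $\Delta n\chi$, up to
logarithms. We have not shown that worms are equally short on average before equilibrium is reached. By Theorem~\ref{sharp}(b), no argument
that also bounds the uniform mixing time can lower the exponent $3$.

\end{document}
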